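\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Convergence of Curriculum Teaching via Demonstrations:\\ Short Proofs and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a teacher who always shows the demonstration with the largest ratio of learner difficulty to teacher difficulty. Yengera, Devidze, Kamalaruban, and Singla proved, under technical conditions, that this curriculum brings a Maximum Causal Entropy Inverse Reinforcement Learning (MaxEnt-IRL) learner within distance $\epsilon$ of its target in $\mathcal{O}(\log\frac1\epsilon)$ rounds. We prove their theorem with one triangle inequality, obtaining the same number of rounds from weaker conditions. We also observe that their conditions can hold only if the learner starts within $\epsilon/2$ of the target. We therefore give a second short proof that works from every initial parameter. It views the interaction as subgradient descent on a sharp convex function, and it derives the richness of the demonstrations from identifiability. This proof needs a geometrically decaying learning rate, and it also covers the Cross-Entropy Behavioral Cloning (CrossEnt-BC) learner.
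\end{abstract}

\section{Introduction}

An imitation learner improves its policy by watching demonstrations, and its progress depends on which ones it is shown. A teacher who can observe the learner may choose each demonstration to correct the learner's current errors. The basic theoretical question is how many demonstrations such a teacher needs.

Yengera et al.~\cite{yengera} proposed a curriculum that uses only the policies of the two agents. Each policy assigns a difficulty score to each demonstration, and the teacher maximizes the ratio of the two scores. Their main guarantee \cite[Theorem~2]{yengera} is that a MaxEnt-IRL learner then reaches accuracy $\epsilon$ in $\mathcal{O}(\log\frac1\epsilon)$ rounds. The hidden constants involve the learning rate, the initial error, and the richness of the demonstrations. The hypotheses are introduced in the course of the proof, and some hypotheses are indeed needed (Proposition~\ref{prop:rate}).

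In this paper, we look for the shortest route to this guarantee. We make three contributions:
\begin{enumerate}[leftmargin=*]
\item We prove the theorem of \cite{yengera} in three lines, with the same iteration count and a weaker accuracy condition (Theorem~\ref{thm:original}).
\item We show in one line that the original conditions already place the initial parameter within $\epsilon/2$ of the target (Proposition~\ref{prop:start}).
\item We give a short proof of the $\mathcal{O}(\log\frac1\epsilon)$ bound from an arbitrary initial parameter, under conditions that do not involve $\epsilon$ (Theorem~\ref{thm:global}). It also yields a convergence bound for the linear CrossEnt-BC learner, which \cite{yengera} left open.
\end{enumerate}

\subsection{Comparison to Existing Convergence Proofs}

The only earlier proof of the theorem that we know is the original one \cite[Appendix~B.3]{yengera}. It begins with a lemma on partition functions and postulates a decomposition of the selected feature vector. It then expands the squared error into ten terms, applies four successive estimates, and takes a square root. Our proof of Theorem~\ref{thm:original} keeps the decomposition, which is a hypothesis, and the final geometric series. It never squares the error, so the expansion, the estimates, and the a priori bound on the iterates all disappear. The lemma is not used.

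The decomposition comes from the analysis of the omniscient teacher by Kamalaruban et al.~\cite{kamalaruban}, who build on Liu et al.~\cite{liu}. In \cite{kamalaruban} it is imposed on the learner's gradient, whereas in \cite{yengera} it is imposed on the demonstration's feature vector. Proposition~\ref{prop:start} concerns only the conditions of \cite{yengera}. Our proof of Theorem~\ref{thm:global} needs no decomposition at all.

\subsection{Additional Related Work on Teaching and Optimization}

\paragraph{Machine teaching and example selection.}
The surrogate teacher of \cite{liu} uses convexity to bound the usefulness of an example from below by its excess loss. This is the first inequality in our Lemma~\ref{lem:sharp}. The pool volume of \cite{liu} is a min--max quantity similar to our richness constant. Selecting examples by their excess loss over a reference model is also used in deep learning~\cite{mindermann}, and minimizing the largest of several losses is studied in~\cite{shalev}.

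\paragraph{Subgradient methods.}
A convex function is called sharp if it grows at least linearly with the distance from its minimizers. Goffin~\cite{goffin} and Shor~\cite{shor} showed that subgradient descent with geometrically decaying steps converges linearly on such functions; see \cite{davis,kim} for recent treatments. The induction in our proof of Theorem~\ref{thm:global} is their argument, which we write out in full. Our contribution there is to recognize the curriculum as such a method, and to show that its objective is automatically sharp.

\section{Formal Problem Setup}
\label{sec:setup}

We use the teacher-centric setting of \cite{yengera}.

\paragraph{Environment and interaction.}
The environment is a Markov decision process (MDP) with initial distribution $P_0$, transition kernel $\mathcal{T}$, and discount factor $\gamma$. Policies $\pi_\theta$ are indexed by $\theta\in\R^d$ and give every action positive probability. The teacher's policy is $\pi_{\theta^*}$. A demonstration is a trajectory $\xi=\{(s_\tau,a_\tau)\}_\tau$ that this policy can produce, and $\Xi$ is the set of all demonstrations. In round $t=1,2,\dots$, the teacher sees the learner's policy $\pi_{\theta_t}$ and selects $\xi_t\in\Xi$.

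\paragraph{Generic learner model.}
The likelihood and the loss of a demonstration are
\[
\Pb(\xi|\theta)=P_0(s_0)\prod_\tau \pi_\theta(a_\tau|s_\tau)\,\mathcal{T}(s_{\tau+1}|s_\tau,a_\tau),
\qquad \ell(\xi,\theta)=-\log\Pb(\xi|\theta).
\]
The learner sets $\theta_{t+1}=\mathrm{Proj}_\Theta[\theta_t-\eta_tg_t]$, where $\eta_t>0$ and $g_t=\nabla\ell(\xi_t,\theta_t)$. Gradients are taken in $\theta$. The set $\Theta$ is closed, convex, and contains $\theta^*$; the calculation in \cite{yengera} is for $\Theta=\R^d$.

\paragraph{MaxEnt-IRL learner.}
Let $\phi(s,a)\in\R^d$ be a feature map, let $\mu^\xi=\sum_\tau\gamma^\tau\phi(s_\tau,a_\tau)$, and let $\mu^\pi$ be the mean of $\mu^\xi$ under $\pi$. As in \cite{ziebart,yengera}, the transitions are deterministic and the model is\footnote{We take Eq.~\eqref{eq:maxent} from \cite{yengera} as the specification of the learner. For soft-Bellman policies, it is exact in an undiscounted finite-horizon MDP with one initial state. With several initial states, the normalizer and the feature mean in the gradient depend on the initial state of $\xi$. The loss is still a log-sum-exp function minus an affine function, so Theorem~\ref{thm:global} covers that variant too.}
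\begin{equation}
\Pb(\xi|\theta)=\frac{\exp\ip{\theta}{\mu^\xi}}{Z(\theta)},
\qquad g_t=\mu^{\pi_{\theta_t}}-\mu^{\xi_t}.
\label{eq:maxent}
\end{equation}
The features satisfy $\norm{\mu^\xi}\le L$ for all $\xi$, and hence $\norm{\mu^\pi}\le L$.

\paragraph{CrossEnt-BC learner.}
Here $\pi_\theta(a|s)\propto\exp\ip{\theta}{\phi(s,a)}$, and the transitions may be stochastic. For this learner we take a finite MDP with a horizon of $H$ steps.

\paragraph{Teaching objective.}
Write $u_t=\theta^*-\theta_t$ and $z_t=\norm{u_t}$. The goal is to reach $z_t\le\epsilon$ in few rounds. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
\begin{equation}
z_{t+1}\le\norm{u_t+\eta_tg_t}.
\label{eq:step}
\end{equation}

\section{Curriculum Design as Subgradient Descent}

In this section, we recall the curriculum and express it in terms of the learner's loss.

\begin{definition}[\cite{yengera}]
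A demonstration $\xi$ has difficulty score $\Psi_\theta(\xi)=1/\prod_\tau\pi_\theta(a_\tau|s_\tau)$ under $\pi_\theta$. The curriculum strategy selects, with arbitrary tie-breaking,
\begin{equation}
\xi_t\in\argmax_{\xi\in\Xi}\frac{\Psi_{\theta_t}(\xi)}{\Psi_{\theta^*}(\xi)}.
\label{eq:cur}
\end{equation}
\end{definition}

\paragraph{The underlying objective.}
The factors $P_0$ and $\mathcal{T}$ do not depend on $\theta$. The logarithm of the ratio in Eq.~\eqref{eq:cur} is therefore $\ell(\xi,\theta_t)-\ell(\xi,\theta^*)$, and $\xi_t$ attains the maximum in
\begin{equation}
F(\theta):=\max_{\xi\in\Xi}\,\bigl[\ell(\xi,\theta)-\ell(\xi,\theta^*)\bigr]
\label{eq:F}
\end{equation}
at $\theta=\theta_t$. When the losses are convex, this makes $g_t$ a subgradient of $F$ at $\theta_t$. Thus the teacher and the learner jointly run subgradient descent on $F$.

\section{Theoretical Analysis of the Curriculum Strategy}

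We first prove the theorem of \cite{yengera} under its own conditions, and then treat arbitrary initial parameters. The two proofs are independent.

\subsection{Analysis under the Original Conditions}

\paragraph{Technical conditions.}
Let $\eta_t\le\eta_{\max}$ for all $t$. The proof in \cite[Appendix~B.3]{yengera} assumes the following.
\begin{itemize}[leftmargin=3em]
\item[(C1)] In every round, $\mu^{\xi_t}=\beta_tu_t+\delta_t$, with $\norm{\delta_t}\le\Delta$ and $0<\beta\le\eta_t\beta_t<1$.
\item[(C2)] The number $c:=\eta_{\max}(\Delta+L)$ satisfies $c\le1$ and
$c\le\dfrac{\epsilon^2\beta^2}{4\{1+2(1-\beta)z_{\max}\}}$, where $z_{\max}=\max_tz_t$.
\end{itemize}
It also assumes $\beta_t\le L/z_t$, which we do not need. Condition (C2) gives $c\le\sqrt c\le\epsilon\beta/2$, and we use only this consequence.

\begin{theorem}[cf.\ {\cite[Theorem~2]{yengera}}]
\label{thm:original}
Let the MaxEnt-IRL learner be taught by Eq.~\eqref{eq:cur}. Suppose that (C1) holds and that $c\le\epsilon\beta/2$, as is the case under (C2). Then $\norm{\theta^*-\theta_{t+1}}\le\epsilon$ whenever
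\[
t\ \ge\ \Bigl(\log\frac1{1-\beta}\Bigr)^{-1}\log\frac{2z_1}{\epsilon}\ =\ \mathcal{O}\Bigl(\log\frac1\epsilon\Bigr).
\]
\end{theorem}

This is exactly the iteration count of \cite{yengera}. The proof notes that each update multiplies $u_t$ by $1-\eta_t\beta_t$ and adds a vector of length at most $c$. An even shorter argument gives a stronger conclusion, and shows how restrictive the conditions are.

\begin{proposition}
\label{prop:start}
Under the hypotheses of Theorem~\ref{thm:original}, $z_t\le\epsilon/2$ in every round, including $t=1$.
\end{proposition}

Hence no proof based on (C1) and (C2), ours included, applies to a learner who starts farther than $\epsilon/2$ from the target. We next remove this restriction.

\subsection{Analysis for Arbitrary Initial Parameters}

\paragraph{Technical conditions.}
We now let $\Xi$ be finite. For MaxEnt-IRL this is already implied by Eq.~\eqref{eq:maxent}, since each demonstration contributes at least $e^{-L\norm{\theta}}$ to $Z(\theta)$. We use two properties of the learner.
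\begin{itemize}[leftmargin=3em]
\item[(A1)] Each $\ell(\xi,\cdot)$ is convex and differentiable on $\R^d$, with gradients of norm at most $G$.
\item[(A2)] The target is identifiable: $\Pb(\cdot|\theta)\ne\Pb(\cdot|\theta^*)$ for every $\theta\in\R^d\setminus\{\theta^*\}$.
\end{itemize}
Property (A1) holds with $G=2L$ for MaxEnt-IRL, and with $G=2H\max_{s,a}\norm{\phi(s,a)}$ for CrossEnt-BC. Property (A2) excludes redundant features. For these two learners with $\Theta=\R^d$, it can always be arranged by discarding the directions in which the learner never moves. Appendix~\ref{ap:models} verifies these facts.

\begin{definition}
The richness of the demonstrations is
$\displaystyle\rho:=\min_{\norm v=1}\ \max_{\xi\in\Xi}\ \ip{\nabla\ell(\xi,\theta^*)}{v}$.
\end{definition}

This number is determined by the model and the target. It does not depend on $\epsilon$ or on the course of the interaction.

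\begin{theorem}
\label{thm:global}
Let a learner satisfying (A1) and (A2) be taught by Eq.~\eqref{eq:cur}. Then $0<\rho\le G$. For any $\theta_1\in\Theta$ and any $\eta_1>0$, put
\[
C=\max\Bigl\{\frac{2G^2}{\rho},\ \frac{z_1}{\eta_1}\Bigr\},
\qquad\text{and fix } q \text{ with }\quad 1-\frac{\rho}{2C}\le q<1.
\]
If $\eta_{t+1}\ge q\eta_t$ for all $t$, then $z_t\le C\eta_t$ for all $t$. In particular, if $\eta_t=\eta_1q^{t-1}$, then for every $\epsilon>0$ we have $\norm{\theta^*-\theta_{t+1}}\le\epsilon$ whenever
\[
t\ \ge\ \Bigl(\log\frac1q\Bigr)^{-1}\log\frac{C\eta_1}{\epsilon}\ =\ \mathcal{O}\Bigl(\log\frac1\epsilon\Bigr).
\]
\end{theorem}

As in \cite{yengera}, the constants involve the learning rate, the initial error, and the richness, and the teacher never uses the learner's update rule. One schedule now serves every $\epsilon$. For example, if $\epsilon<z_1$, the choices $\eta_1=\rho z_1/(2G^2)$ and $q=1-\rho^2/(4G^2)$ require at most $\lceil4(G/\rho)^2\log(z_1/\epsilon)\rceil$ demonstrations. The next result shows that the learning rate has to decay.

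\begin{proposition}
\label{prop:rate}
Let $\Theta=\R^d$, and let the teacher follow Eq.~\eqref{eq:cur}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under (A1) and (A2), $\rho\eta_t\le z_t+z_{t+1}$ whenever $\theta_t\ne\theta^*$.
\item For every constant learning rate $\eta>0$, there is a MaxEnt-IRL instance satisfying (A1) and (A2) in which $z_t>\eta/2$ for all $t$.
\end{enumerate}
\end{proposition}

By (a), unless the learner lands exactly on $\theta^*$, geometrically small errors require geometrically small learning rates. By (b), the $\mathcal{O}(\log\frac1\epsilon)$ guarantee is false if it is read with no technical conditions.

\section{Discussion and Conclusions}

Under its original conditions, the convergence theorem of \cite{yengera} follows from the triangle inequality. From an arbitrary initial parameter, a logarithmic bound follows from convexity and a classical induction, by a single argument for both learner models.

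Theorem~\ref{thm:global} has two limitations. The constant $\rho$ can be small when the teacher's policy is nearly deterministic, and the admissible decay of the learning rate depends on $\rho$. The proof also relies on convexity, so it does not cover non-linear rewards or neural policies. Guarantees for those learners, and for teachers who only estimate the learner's policy, are natural next questions.

\appendix

\section{List of Appendices}
\begin{itemize}
\item Appendix~\ref{ap:original} proves Theorem~\ref{thm:original} and Proposition~\ref{prop:start}.
\item Appendix~\ref{ap:global} proves Theorem~\ref{thm:global} and Proposition~\ref{prop:rate}.
\item Appendix~\ref{ap:models} checks (A1) and (A2) for the two learner models.
\end{itemize}

\section{Proofs under the Original Conditions}
\label{ap:original}

\subsection{Proof of Theorem~\ref{thm:original}}

\begin{proof}
By Eqs.~\eqref{eq:maxent} and~\eqref{eq:step}, condition (C1), and the triangle inequality,
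\[
z_{t+1}\ \le\ \bigl\lVert(1-\eta_t\beta_t)u_t+\eta_t(\mu^{\pi_{\theta_t}}-\delta_t)\bigr\rVert\ \le\ (1-\beta)z_t+c.
\]
Iterating gives $z_{t+1}\le(1-\beta)^tz_1+c/\beta$. For the stated $t$, both terms are at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:start}}

\begin{proof}
By (C1), $\ \beta z_t\le\eta_t\norm{\beta_tu_t}=\eta_t\norm{\mu^{\xi_t}-\delta_t}\le c\le\epsilon\beta/2$.
\end{proof}

\section{Proofs for Arbitrary Initial Parameters}
\label{ap:global}

\subsection{Auxiliary Lemma}

\begin{lemma}
\label{lem:sharp}
Under (A1) and (A2), the curriculum satisfies $\ip{g_t}{\theta_t-\theta^*}\ge\rho z_t$ in every round, and $0<\rho\le G$.
\end{lemma}

\begin{proof}
A convex function lies above its tangent planes. Using the tangent plane at $\theta_t$, then the choice of $\xi_t$, and then the tangent planes at $\theta^*$, we get
\[
\ip{g_t}{\theta_t-\theta^*}
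\ \ge\ \ell(\xi_t,\theta_t)-\ell(\xi_t,\theta^*)
\ =\ F(\theta_t)
\ \ge\ \max_{\xi}\,\ip{\nabla\ell(\xi,\theta^*)}{\theta_t-\theta^*}
\ \ge\ \rho z_t.
\]
The Cauchy--Schwarz inequality gives $\rho\le G$. By compactness, some unit vector $v$ attains the minimum defining $\rho$. If $\rho\le0$, then for every $\xi$,
\[
\ell(\xi,\theta^*-v)\ \ge\ \ell(\xi,\theta^*)-\ip{\nabla\ell(\xi,\theta^*)}{v}\ \ge\ \ell(\xi,\theta^*),
\]
that is, $\Pb(\xi|\theta^*-v)\le\Pb(\xi|\theta^*)$. Both sides sum to one over $\Xi$, so they agree for every $\xi$. This contradicts (A2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Lemma~\ref{lem:sharp} gives $0<\rho\le G$, so $C\ge2\rho$ and $G^2\le C\rho$. We prove $z_t\le C\eta_t$ by induction. The case $t=1$ holds by the definition of $C$. For the inductive step,
\begin{align*}
z_{t+1}^2
&\overset{(i)}{\le} z_t(z_t-2\rho\eta_t)+G^2\eta_t^2\\
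&\overset{(ii)}{\le} \bigl[C(C-2\rho)+C\rho\bigr]\eta_t^2
\ \le\ (C-\rho/2)^2\eta_t^2
\ \le\ (Cq\eta_t)^2
\ \le\ (C\eta_{t+1})^2.
\end{align*}
Step (i) squares Eq.~\eqref{eq:step} and applies Lemma~\ref{lem:sharp}. Step (ii) first bounds the bracket $z_t-2\rho\eta_t$ by the nonnegative number $(C-2\rho)\eta_t$, and then bounds the remaining factor $z_t$ by $C\eta_t$. Finally, if $\eta_t=\eta_1q^{t-1}$, then $z_{t+1}\le C\eta_1q^t$, which is at most $\epsilon$ for the stated $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
(a) If $z_t>0$, Lemma~\ref{lem:sharp} and the Cauchy--Schwarz inequality give $\norm{g_t}\ge\rho$. Hence $\rho\eta_t\le\norm{\theta_{t+1}-\theta_t}\le z_t+z_{t+1}$.

(b) Take a one-step MDP with one state and two actions, with features $+1$ and $-1$, and let $\theta^*=0$. The two losses are $\log(2\cosh\theta)\mp\theta$, so (A1) and (A2) hold. For $\theta_t\ne0$, the curriculum selects the action with feature $-\operatorname{sign}\theta_t$, and therefore
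\[
\theta_{t+1}=\theta_t-\eta(\tanh\theta_t+\operatorname{sign}\theta_t).
\]
By the intermediate value theorem, $2x=\eta(1+\tanh x)$ for some $x\in(\eta/2,\eta)$. From $\theta_1=x$, the iterates alternate between $x$ and $-x$.
\end{proof}

\section{Additional Details for the Learner Models}
\label{ap:models}

\paragraph{MaxEnt-IRL learner.}
The loss $\log\sum_{\xi'}\exp\ip{\theta}{\mu^{\xi'}}-\ip{\theta}{\mu^\xi}$ is convex because log-sum-exp is convex. Its gradient $\mu^{\pi_\theta}-\mu^\xi$ has norm at most $2L$. For this learner, let $W$ be the span of the differences $\mu^\xi-\mu^{\xi'}$.

\paragraph{CrossEnt-BC learner.}
Up to a term independent of $\theta$, the loss is
\[
\sum_\tau\Bigl[\log\sum_a\exp\ip{\theta}{\phi(s_\tau,a)}-\ip{\theta}{\phi(s_\tau,a_\tau)}\Bigr],
\]
which is convex for the same reason. Its gradient $\sum_\tau\sum_a\pi_\theta(a|s_\tau)[\phi(s_\tau,a)-\phi(s_\tau,a_\tau)]$ has norm at most $2H\max_{s,a}\norm{\phi(s,a)}$. For this learner, let $W$ be the span of the differences $\phi(s,a)-\phi(s,a')$, where $s$ ranges over the states at which some demonstration takes an action.

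\paragraph{Identifiability.}
Two softmax distributions coincide exactly when their scores differ by a constant. For CrossEnt-BC, moreover, the distribution of demonstrations determines, and is determined by, the policy at the states just described. In both models, therefore, $\Pb(\cdot|\theta)=\Pb(\cdot|\theta')$ if and only if $\theta-\theta'\perp W$. So (A2) is equivalent to $W=\R^d$.

Suppose that $W\ne\R^d$ and $\Theta=\R^d$. All gradients lie in $W$, so the learner stays in $\theta_1+W$ under any teacher. This affine space contains exactly one parameter that induces the teacher's distribution, namely the orthogonal projection of $\theta^*$ onto it. Taking that parameter as the target leaves Eq.~\eqref{eq:cur} unchanged. If $W=\{0\}$, the learner is already there. Otherwise Theorem~\ref{thm:global} applies in orthonormal coordinates on $\theta_1+W$.

\end{document}
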